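# On the Efficiency Estimate of the Saddle Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Nemirovski's global efficiency estimate for the Saddle Newton method, applied to a nondegenerate self-concordant convex-concave function from a point with finite duality gap $\mu$. The proof follows one affine function along the iterates and uses no duality theory. It also makes the estimate explicit: accuracy $\epsilon\in(0,1)$ is reached within $100(1+\mu)^{3/2}+\log_2\ln(3/\epsilon)$ steps. An example in two variables shows that, for this method, the exponent $3/2$ cannot be lowered.

## 1 Introduction

**Global convergence of Newton's method for saddle points: what is known.** In [4], Nemirovski extended the theory of self-concordance [6] to convex-concave functions. His main result ([4], Theorem 5.1) concerns a Newton scheme which follows the path $f'(z)=tf'(\widehat z)$ from $t=1$ to $t=0$. If $f$ is nondegenerate and self-concordant convex-concave, and the starting point $\widehat z$ has finite duality gap $\mu$, the scheme finds an $\epsilon$-saddle point in
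$$\Theta(\mu)+O(1)\ln\ln(3/\epsilon)$$
steps. The function $\Theta$ is universal and is left unspecified.

Beyond the local analysis of a Newton step, the proof in [4] needs:

- an existence theorem for saddle points (Proposition 2.5);
- the Legendre transformation of $f$, its domain and its self-concordance (Proposition 3.1, Theorem 3.1);
- dual formulas for the partial extrema of $f$ (Proposition 4.2);
- a comparison of dual Hessians over a rectangle (Lemma 8.3);
- a passage between the iterates and the exact path, made in both the primal and the dual space (Lemma 8.4).

We know of no other proof. The related papers [2, 9] rely on local Newton estimates to analyze path-following schemes for monotone and minimax problems.

The closest argument to ours is that of Dvurechensky and Nesterov ([3], Theorem 5), who study the same path for *convex* $f$. They show that the relative decrease of $t$ times the decrease of $f$ is bounded below at each step. A similar trade-off is used in [7] to estimate lengths of central paths. We borrow this idea, but in a saddle point problem $f$ need not decrease, and a substitute is required.

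**The goal of this paper** is to prove the whole of Theorem 5.1 of [4], for the same method and under the same assumptions, without any of the five tools above. The substitute for $f$ is the affine function
$$p(x,y)=1+(\widehat x-x)^Tf'_x(\widehat z)-(\widehat y-y)^Tf'_y(\widehat z).$$
The global argument consists of two observations.

(A) Multiplying the Newton equation by the step, with the sign of its $y$-part reversed, shows that the decrease of $t$ times the increase of $p$ is at least $0.02$, as long as $t$ stays positive.

(B) At every iterate, $p$ is bounded by a function of $\mu$. This is an estimate for one convex function of one variable.

Hence $t$ decreases by a definite amount at every step until it vanishes.

**The contents of the paper.** Section 2 collects definitions and known local facts. Section 3 states the main theorem. Section 4 derives from it the interior point bound of [4], Theorem 6.1, and Section 5 gives the lower bound. All proofs, including those of the local facts, are in the Appendices. The main theorem needs only Sections 6.1 and 6.2, and the only result quoted without proof is the classical inequality (3).

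## 2 Self-concordant convex-concave functions

### 2.1 Preliminaries

Put $\rho(s)=-s-\ln(1-s)$ for $s<1$, and $\|h\|_Q=\sqrt{h^TQh}$ for $Q\succeq0$. A *barrier* for an open convex set is a function on the set which tends to $+\infty$ at each boundary point.

We call a function $\phi$ on an open interval $I\ni0$ *self-concordant* (s.-c.) if it is a $\mathrm C^3$ barrier for $I$ with $\phi''>0$ and $|\phi'''|\le2(\phi'')^{3/2}$. The last inequality says that $(\phi'')^{-1/2}$ is 1-Lipschitz. With $r=\sqrt{\phi''(0)}$, we therefore have on $I$
$$\frac r{1+|s|r}\le\sqrt{\phi''(s)}\le\frac r{1-|s|r},\tag{1}$$
and, integrating twice,
$$\rho(-|s|r)\le\phi(s)-\phi(0)-s\phi'(0)\le\rho(|s|r).\tag{2}$$
The upper bounds are asserted for $|s|r<1$. Since $\phi$ is a barrier, the upper bound in (2) implies that $I\supset(-1/r,1/r)$.

We also use Banach's polarization inequality ([1]; see [6], Appendix 1). For a real symmetric trilinear form $T$ and $Q\succeq0$,
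$$|T[h,h,h]|\le2\|h\|_Q^3\ \ \forall h\quad\Rightarrow\quad|T[h_1,h_2,h_3]|\le2\|h_1\|_Q\|h_2\|_Q\|h_3\|_Q\ \ \forall h_1,h_2,h_3.\tag{3}$$

### 2.2 Definition and local properties

Throughout, $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ are nonempty open convex sets, and $Z=X\times Y$. For a $\mathrm C^3$ function $f(x,y)$ on $Z$, convex in $x$ and concave in $y$, let
$$\mathrm S_f(z)=\begin{pmatrix}f''_{xx}(z)&0\\0&-f''_{yy}(z)\end{pmatrix},\qquad\|h\|_z=\|h\|_{\mathrm S_f(z)},\qquad J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix}.$$
The mixed derivatives cancel in $h^TJf''(z)h$, so
$$h^TJf''(z)h=\|h\|_z^2=\|Jh\|_z^2.\tag{4}$$

**Definition 2.1** ([4]) *Such a function $f$ is self-concordant convex-concave (s.-c.c.-c.) if all the functions $f(\cdot,y)$ are barriers for $X$, all the functions $-f(x,\cdot)$ are barriers for $Y$, and*
$$|D^3f(z)[h,h,h]|\le2\|h\|_z^3\qquad\forall z\in Z,\ h\in\mathbf R^{n+m}.$$
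*It is nondegenerate if $\mathrm S_f(z)\succ0$ for at least one $z$.*

Following [4], define the Newton direction, its length, the size of the gradient and the duality gap:
$$e(f,z)=[f''(z)]^{-1}f'(z),\qquad\omega(f,z)=\|e(f,z)\|_z,$$
$$\nu(f,z)=\|f'(z)\|_{[\mathrm S_f(z)]^{-1}},\qquad\mu(f,z)=\sup_{y'\in Y}f(x,y')-\inf_{x'\in X}f(x',y).$$
For $z=(x,y)$ and $z'=(x',y')$ in $Z$, put
$$\Gamma_f(z,z')=f(x',y)-f(x,y').$$
Up to sign, this is the Nikaidô–Isoda function [8]. It is convex in $z'$, and
$$\Gamma_f(z,z')=-\Gamma_f(z',z),\qquad\inf_{z'\in Z}\Gamma_f(z,z')=-\mu(f,z).\tag{5}$$

The following local facts are known (cf. [6], Chapter 7, and [4], Sections 2.2 and 5.2).

**Proposition 2.1** [Local properties] *Let $f$ be nondegenerate s.-c.c.-c., let $z\in Z$, and write $\omega=\omega(f,z)$, $\nu=\nu(f,z)$.*

(i) *The matrices $\mathrm S_f(z)$ and $f''(z)$ are nonsingular, so $\omega$ and $\nu$ are well defined. Moreover, $\omega\le\nu$.*

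(ii) *For $h\ne0$, the function $\phi(s)=\Gamma_f(z,z+sh)$ is s.-c. on $\{s\mid z+sh\in Z\}$, with*
$$\phi(0)=0,\qquad\phi'(0)=h^TJf'(z),\qquad\phi''(0)=\|h\|_z^2.$$

(iii) *If $\nu<1$, then $\mu(f,z)\le\rho(\nu)$. In particular, $\nu\le0.1$ implies $\mu(f,z)\le0.01$.*

(iv) *If $\omega<1$, then $z^+=z-e(f,z)$ lies in $Z$, and $\nu(f,z^+)\le\omega^2/(1-\omega)^2$.*

## 3 The Saddle Newton method

Let $f$ be nondegenerate s.-c.c.-c., let $\widehat z\in Z$, and put
$$f_t(z)=f(z)-tz^Tf'(\widehat z).$$
Each $f_t$ is again nondegenerate s.-c.c.-c., with the same norms $\|\cdot\|_z$. The method of [4] starts from $(t^1,z^1)=(1,\widehat z)$, and its $i$-th step is
$$t^{i+1}=\min\{t\in[0,t^i]\mid\omega(f_t,z^i)\le0.2\},\qquad z^{i+1}=z^i-e(f_{t^{i+1}},z^i).\tag{6}$$
Write $\nu_i=\nu(f_{t^i},z^i)$. Here is Theorem 5.1 of [4], with both of its universal functions made explicit.

**Theorem 3.1** *Let $f$ be nondegenerate s.-c.c.-c., and suppose that $\mu=\mu(f,\widehat z)<\infty$. Put*
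$$M=1+\mu,\qquad\widehat\Theta=200Me^{2M}.$$

(i) *Recurrence (6) is well defined, and $t^i\ge0$, $z^i\in Z$, $\nu_i\le0.1$ for all $i$.*

(ii) *If $t^{i+1}>0$, then $t^i-t^{i+1}\ge1/\widehat\Theta$. Hence $t^i=0$ for $i>\widehat\Theta+1$.*

(iii) *If $t^i=0$, then $\nu_{i+1}=\nu(f,z^{i+1})\le\nu_i^2/(1-\nu_i)^2$.*

(iv) *For every $\epsilon\in(0,1)$, an iterate $z$ with $\nu(f,z)\le\epsilon$ and $\mu(f,z)\le\min\{\epsilon,\rho(\epsilon)\}$ is obtained after at most*
$$100M^{3/2}+\log_2\ln(3/\epsilon)$$
*steps.*

## 4 The path-following scheme

In this section $f$ is a $\mathrm C^3$ convex-concave function on $Z$, not necessarily self-concordant. Let $\vartheta\ge1$, and let $F,G$ be $\vartheta$-self-concordant barriers for $X,Y$. This means that $F$ is a convex $\mathrm C^3$ barrier with
$$|D^3F(x)[h,h,h]|\le2\|h\|_{F''(x)}^3,\qquad|DF(x)[h]|\le\sqrt\vartheta\,\|h\|_{F''(x)},$$
and likewise for $G$. Put $B(x,y)=F(x)+G(y)$, and assume:

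> **(H)** The matrix $\mathrm S_f+B''$ is positive definite at some point of $Z$, and for some $\beta\ge0$ one has $|D^3f(z)[h,h,h]|\le\beta\|h\|^2_{\mathrm S_f(z)}\|h\|_{B''(z)}$ for all $z\in Z$ and all $h$.

For $\tau>0$ and $\alpha>0$, set
$$\Phi_\tau(x,y)=\gamma[\tau f(x,y)+F(x)-G(y)],\qquad\gamma=(1+\beta/2)^2,$$
$$\mathcal R(\alpha)=0.25\alpha\sqrt{\gamma\vartheta}+0.02(1+\alpha)+2\gamma\vartheta[\alpha-\ln(1+\alpha)].$$
The next statement is taken from [4], Propositions 6.2 and 6.3. Its proof is also shortened by restricting $\Gamma$ to a line.

**Proposition 4.1** *Under* **(H)**, *every $\Phi_\tau$ is nondegenerate s.-c.c.-c. If $\nu(\Phi_\tau,z)\le0.1$, then*
$$\mu(f,z)\le4\vartheta/\tau,\qquad\mu(\Phi_{(1+\alpha)\tau},z)\le\mathcal R(\alpha).$$

The Basic path-following method of [4] starts with $\tau_0>0$ and $w^0\in Z$ such that $\nu(\Phi_{\tau_0},w^0)\le0.1$. Iteration $j$ sets $\tau_j=(1+\alpha)^j\tau_0$ and runs (6) on $\Phi_{\tau_j}$ from $w^{j-1}$. It stops at the first point $w^j$ with $\nu(\Phi_{\tau_j},w^j)\le0.1$.

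**Theorem 4.1** *Under* **(H)**, *and given such a starting pair, the method is well defined and*
$$\mu(f,w^j)\le(1+\alpha)^{-j}\,4\vartheta/\tau_0.$$
*Each iteration takes at most $100(1+\mathcal R(\alpha))^{3/2}+2$ Newton steps. For $\alpha=\chi/\sqrt{\gamma\vartheta}$ with $\chi>0$, this is at most an absolute constant times $1+\chi^3$.*

**Proof.** Combine Proposition 4.1 with Theorem 3.1.(iv) for $\epsilon=0.1$. For the last claim, $\alpha-\ln(1+\alpha)\le\alpha^2/2$ gives $\mathcal R(\alpha)\le0.02+0.27\chi+\chi^2$. ∎

## 5 Example: the exponent 3/2 is attained

For convex self-concordant functions, the damped Newton method has a bound linear in the initial gap [6]. Method (6) admits no such bound for saddle points.

**Proposition 5.1** *For $K\ge1$, the function*
$$g(x,y)=16\Big[\frac{Ky}{x+y}+(x-\ln x)-(y-\ln y)\Big],\qquad x,y>0,$$
*is nondegenerate s.-c.c.-c., and $\widehat z=(e^{-K},e^{-K})$ satisfies $32(K-1)\le\mu(g,\widehat z)\le48K$. Started at $\widehat z$, method (6) needs at least $14K^{3/2}$ steps to reach a point with $\nu(g,\cdot)\le1$.*

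This lower bound concerns method (6) only.

## References

[1] Banach, S., "Über homogene Polynome in $(L^2)$", *Studia Mathematica* v. 7 (1938), pp. 36–44.

[2] Dai, Y.-H., Diao, R., Liu, X.-W., and Zhang, R.-J., "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming", arXiv:2604.04376, 2026.

[3] Dvurechensky, P., and Nesterov, Yu., "Improved global performance guarantees of second-order methods in convex minimization", arXiv:2408.11022, 2024.

[4] Nemirovski, A., "On self-concordant convex-concave functions", *Optimization Methods and Software* v. 11 (1999), pp. 303–384. Statement numbers refer to the manuscript of April 19, 1999.

[5] Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[6] Nesterov, Yu., and Nemirovski, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

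[7] Nesterov, Yu., and Nemirovski, A., "Primal central paths and Riemannian distances for convex sets", *Foundations of Computational Mathematics* v. 8 (2008), pp. 533–560.

[8] Nikaidô, H., and Isoda, K., "Note on non-cooperative convex games", *Pacific Journal of Mathematics* v. 5 (1955), pp. 807–815.

[9] Tran-Dinh, Q., Sun, T., and Lu, S., "Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms", arXiv:1707.07403, 2017.

## 6 Appendices: Proofs

### 6.1 Proof of Proposition 2.1

(i): By (4) and (3), whenever $z+sh\in Z$ we have, for every vector $k$,
$$\Big|\frac d{ds}\|k\|^2_{z+sh}\Big|=\big|D^3f(z+sh)[Jk,k,h]\big|\le2\|k\|^2_{z+sh}\|h\|_{z+sh}.\tag{7}$$
By Gronwall's inequality, $\|k\|_{z+sh}$ vanishes either for all such $s$ or for none. Since $Z$ is convex, $\mathrm S_f\succ0$ everywhere on $Z$. Then $f''$ is nonsingular by (4). With $e=e(f,z)$, (4) also gives $\omega^2=e^TJf'(z)\le\omega\nu$.

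(ii): For $h=(u,v)$ we have $\phi(s)=f(x+su,y)+[-f(x,y+sv)]$. Each summand is convex and satisfies the self-concordance inequality, by Definition 2.1 with the directions $(u,0)$ and $(0,v)$. So does the sum, because $a^{3/2}+b^{3/2}\le(a+b)^{3/2}$. Part (i) gives $\phi''>0$. At a finite endpoint of the interval, one summand tends to $+\infty$ and the other, being convex, stays bounded below. The values at $s=0$ follow by differentiation.

(iii): Let $z+h\in Z$ and $r=\|h\|_z$. By (ii) and (2),
$$\Gamma_f(z,z+h)\ge-\nu r+r-\ln(1+r).$$
The minimum of the right-hand side over $r\ge0$ is $-\rho(\nu)$. Now apply (5).

(iv): We may assume that $h=-e(f,z)\ne0$. The interval in (ii) contains $(-1/\omega,1/\omega)$, so $z^+=z+h\in Z$.

Inequality (7) with $k=h$ says that $1/\|h\|_{z+sh}$ is 1-Lipschitz in $s$. Thus $\|h\|_{z+sh}\le\omega/(1-s\omega)$ on $[0,1]$. Inserting this in (7) and integrating, we get for every $k$
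$$(1-s\omega)\|k\|_z\le\|k\|_{z+sh}\le(1-s\omega)^{-1}\|k\|_z.$$
Since $f'(z)+f''(z)h=0$, Taylor's formula and (3) yield
$$\begin{aligned}|k^Tf'(z^+)|&=\Big|\int_0^1(1-s)D^3f(z+sh)[h,h,k]\,ds\Big|\le\|k\|_z\int_0^1\frac{2(1-s)\omega^2}{(1-s\omega)^3}\,ds\\&=\frac{\omega^2}{1-\omega}\|k\|_z\le\frac{\omega^2}{(1-\omega)^2}\|k\|_{z^+}.\end{aligned}$$
As $k$ is arbitrary, (iv) follows. ∎

### 6.2 Proof of Theorem 3.1

Recall the affine function $p(z)=1+(\widehat z-z)^TJf'(\widehat z)$.

**Main Lemma.** This is observation (B) of the Introduction.

**Lemma 6.1** *If $t\in[0,1]$, $z\in Z$ and $\nu(f_t,z)\le0.1$, then*
$$(a)\quad t\,p(z)\le2M,\qquad\qquad(b)\quad p(z)\le4Me^{2M}.$$

**Proof.** Both claims are trivial unless $\ell=p(z)-1$ is positive, so assume that it is. By Proposition 2.1.(ii) and (5), the function
$$\phi(s)=\Gamma_f\big(\widehat z,\widehat z+s(z-\widehat z)\big)$$
is s.-c. on an interval containing $[0,1]$, with $\phi(0)=0$, $\phi'(0)=-\ell$ and $\phi\ge-\mu$.

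$1^0$. By (5) and Proposition 2.1.(iii) applied to $f_t$,
$$-\phi(1)-t\ell=\Gamma_f(z,\widehat z)-t\ell=\Gamma_{f_t}(z,\widehat z)\ge-0.01.$$
Hence $t\ell\le\mu+0.01$, which gives $(a)$. Also $\phi(1)\le0.01$.

$2^0$. Let $r=\sqrt{\phi''(0)}$. By the lower bound in (1),
$$\begin{aligned}2\mu+0.01&\ge\phi(0)-2\phi(\tfrac12)+\phi(1)=\int_0^1\min\{s,1-s\}\,\phi''(s)\,ds\\&\ge\int_0^{1/2}\frac{sr^2\,ds}{(1+sr)^2}=\ln\Big(1+\frac r2\Big)-\frac r{2+r}\ge\ln\frac r2-1.\end{aligned}$$
Thus $r\le2e^{2M}$.

$3^0$. Take $s=\frac14e^{-2M}$, so that $sr\le\frac12$. By (2),
$$-\mu\le\phi(s)\le-s\ell+\rho(\tfrac12)\le-s\ell+0.2.$$
Therefore $\ell\le4(\mu+0.2)e^{2M}$, which gives $(b)$. ∎

**From Main Lemma to Theorem 3.1.**

(i), (iii): We have $\nu_1=0$. Suppose that $z^i\in Z$ and $\nu_i\le0.1$. Since $\omega\le\nu$, the compact set in (6) contains $t^i$, so $t^{i+1}$ exists. Proposition 2.1.(iv) gives $z^{i+1}\in Z$ and $\nu_{i+1}\le(0.2/0.8)^2<0.1$. This proves (i). If $t^i=0$, then $t^{i+1}=0$ and $\omega(f,z^i)\le\nu_i$, so the same proposition gives (iii).

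(ii): Put $p_i=p(z^i)$. Suppose that $t^{i+1}>0$, and let $d=z^i-z^{i+1}$. By the minimality in (6) and continuity in $t$, we have $\|d\|_{z^i}=0.2$. The Newton equation reads
$$f''(z^i)d=f'_{t^i}(z^i)+(t^i-t^{i+1})f'(\widehat z).$$
Multiply it on the left by $d^TJ$. The left-hand side becomes $0.04$ by (4). The first term on the right becomes at most $0.2\nu_i\le0.02$. Since $d^TJf'(\widehat z)=p_{i+1}-p_i$, we obtain observation (A):
$$(t^i-t^{i+1})(p_{i+1}-p_i)\ge0.02.\tag{8}$$
This holds at all earlier steps too, so $1=p_1<\dots<p_{i+1}$. By Lemma 6.1.$(b)$,
$$t^i-t^{i+1}\ge0.02/p_{i+1}\ge1/\widehat\Theta.$$

(iv): Let $N$ be the number of indices $i\ge1$ with $t^{i+1}>0$, so that $t^{N+2}=0$. By (i) and (iii), $\nu_{i+1}\le2\nu_i^2$ for $i\ge N+2$, whence $2\nu_{N+2+k}\le0.2^{2^k}$. Thus $\nu(f,\cdot)\le\epsilon$ after at most
$$N+2+\log_2\ln(3/\epsilon)$$
steps. The bound on the gap follows from Proposition 2.1.(iii), since $\rho(s)\le s$ on $[0,0.1]$. As $N\le\widehat\Theta$ by (ii), Theorem 5.1 of [4] is now proved in full.

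It remains to sharpen the count to $N+2\le100M^{3/2}$. Assume $N\ge1$, and for $i\le N$ put
$$u=1-t^{i+1}/t^i\in(0,1),\qquad v=p_{i+1}/p_i-1>0.$$
By (8) and Lemma 6.1.$(a)$, $uv\ge0.01/M$. Consequently
$$\frac{p_{i+1}/t^{i+1}}{p_i/t^i}=\frac{1+v}{1-u}\ge1+u+v\ge1+\frac{0.2}{\sqrt M}\ge\exp\Big\{\frac1{6\sqrt M}\Big\}.$$
We have $p_1/t^1=1$, while $p_N\le\widehat\Theta$ by Lemma 6.1.$(b)$ and $t^N\ge1/\widehat\Theta$ by (ii). Since $\ln\widehat\Theta\le8M$, it follows that
$$N-1\le12\sqrt M\ln\widehat\Theta\le96M^{3/2}.\qquad\blacksquare$$

### 6.3 Proof of Proposition 4.1

$1^0$. We have $\mathrm S_{\Phi_\tau}=\gamma(\tau\mathrm S_f+B'')$, which is positive definite at the point given by **(H)**. The barrier conditions hold because a convex function is bounded below on bounded sets. Finally,
$$|D^3\Phi_\tau[h,h,h]|\le\gamma\big(\beta\tau\|h\|_{\mathrm S_f}^2\|h\|_{B''}+2\|h\|_{B''}^3\big)\le\gamma(\beta+2)\|h\|^3_{\tau\mathrm S_f+B''}=2\|h\|^3_{\mathrm S_{\Phi_\tau}}.$$
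So $\Phi_\tau$ is nondegenerate s.-c.c.-c.

$2^0$. Let $\nu(\Phi_\tau,z)\le0.1$, and fix $h\ne0$ with $z+h\in Z$. Write
$$\phi(s)=\Gamma_{\Phi_\tau}(z,z+sh)=a(s)+b(s),$$
$$a(s)=\gamma\tau\,\Gamma_f(z,z+sh),\qquad b(s)=\gamma[B(z+sh)-B(z)].$$
Both $a$ and $b$ are convex, and $(b')^2\le\theta b''$ with $\theta=2\gamma\vartheta\ge2$.

Let $r=\sqrt{\phi''(0)}$, so that $|\phi'(0)|\le0.1r$. By (1), $\phi'$ grows by at least $0.1r$ on each of the intervals $[-\frac1{9r},0]$ and $[0,\frac1{9r}]$. Hence $\phi'(s_*)=0$ for some $s_*$ with $|s_*|r\le1/9$. Proposition 2.1.(iii), the convexity of $b$ and (1) give
$$\phi(s_*)\ge-0.01,\qquad b(s_*)\le s_*b'(s_*)\le|s_*|\sqrt{\theta\phi''(s_*)}\le\sqrt\theta/8.\tag{9}$$

$3^0$. The inequality $(b')^2\le\theta b''$ means that $e^{-b/\theta}$ is concave, a standard property of barriers ([5], Section 4.2). The tangent at $s_*$ gives
$$e^{-b(1)/\theta}\le\lambda e^{-b(s_*)/\theta},\qquad\lambda=1-(1-s_*)b'(s_*)/\theta,$$
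so $\lambda>0$. Since also $a$ is convex and $a'(s_*)=-b'(s_*)$, we get
$$b(1)\ge b(s_*)-\theta\ln\lambda,\qquad a(1)\ge a(s_*)+\theta(\lambda-1).$$
Combining these with (9), we find
$$\gamma\tau\,\Gamma_f(z,z+h)=a(1)\ge-0.01-\sqrt\theta/8-\theta\ge-2\theta$$
and
$$\begin{aligned}\Gamma_{\Phi_{(1+\alpha)\tau}}(z,z+h)&=(1+\alpha)a(1)+b(1)\\&\ge(1+\alpha)\phi(s_*)-\alpha b(s_*)+\theta[(1+\alpha)(\lambda-1)-\ln\lambda]\\&\ge-0.01(1+\alpha)-\alpha\sqrt\theta/8-\theta[\alpha-\ln(1+\alpha)]\ge-\mathcal R(\alpha).\end{aligned}$$
In the last line we used that the bracket involving $\lambda$ is smallest at $\lambda=1/(1+\alpha)$. Taking infima over $h$ and using (5) proves both estimates. ∎

### 6.4 Proof of Proposition 5.1

$1^0$. Let $f(x,y)=Ky/(x+y)+x-y$, $F(x)=-\ln x$ and $G(y)=-\ln y$. For $h=(x\xi,y\eta)$ we have $\|h\|_{B''}^2=\xi^2+\eta^2$ and
$$h^T\mathrm S_fh=\frac{2Kxy(x\xi^2+y\eta^2)}{(x+y)^3},\qquad D^3f[h,h,h]=\frac{6Kxy(\eta-\xi)(x\xi+y\eta)^2}{(x+y)^4}.$$
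Thus $f$ is convex-concave. Since $(x\xi+y\eta)^2\le(x+y)(x\xi^2+y\eta^2)$ and $|\eta-\xi|\le2\|h\|_{B''}$, assumption **(H)** holds with $\beta=6$, that is, $\gamma=16$. By Proposition 4.1, $g=\Phi_1$ is nondegenerate s.-c.c.-c.

$2^0$. The fraction $y/(x+y)$ lies in $(0,1)$. The function $x-\ln x$ has minimum $1$, and its value at $e^{-K}$ lies in $[K,K+1]$. This gives $\mu(g,\widehat z)\le48K$ and
$$\mu(g,\widehat z)\ge g(e^{-K},1)-g(1,e^{-K})\ge32(K-1).$$

$3^0$. Put $c=1+K/4$. At a diagonal point $z=(x,x)$,
$$g'(z)=16\Big(1-\frac cx\Big)\begin{pmatrix}1\\-1\end{pmatrix},\qquad g''(z)=\frac{16c}{x^2}J,\qquad\nu^2(g,z)=\frac{32(x-c)^2}c.$$
By induction, every direction in (6) is a multiple of $(1,1)^T$, so the iterates stay on the diagonal. A step from $x$ to $x^+$ has local norm $\sqrt{32c}\,|x^+-x|/x\le0.2$. It therefore increases $\ln x$ by at most $0.2/\sqrt{8K}<1/(14\sqrt K)$.

Initially $\ln x=-K$, and $\nu(g,z)>1$ as long as $x\le1$, because $c\ge5/4$. Hence at least $14K^{3/2}$ steps are needed. ∎
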